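# Memory–Sample Tradeoffs for Streaming Sparse Principal Subspace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass estimation of the leading $k$-dimensional eigenspace of a Gaussian covariance in $\mathbb R^p$, when this eigenspace is supported on $s$ coordinates. Suppose that $\lambda_1/\lambda_k$ is bounded, that $\lambda_{k+1}/\lambda_k\le\rho$, and that a warm start is given. For $\rho<1/(k+1)$, Yang & Xu (2015) reach spectral-norm error $\epsilon$ with $O(kp)$ memory and $\tilde O(k^2s/\epsilon^2)$ samples. Let $r\le p$ be the effective rank of the trailing spectrum. For small $\epsilon$ and every memory budget $M$ exceeding $sk$ by logarithmic factors, we prove the following.

- If $\rho$ is bounded away from one, a polynomial-time algorithm reaches Frobenius error $\epsilon$ with $\tilde O(\rho sk(1+r/M)/\epsilon^2)$ samples.
- If $\rho$ is at most a small universal constant, or at most $1/(k+1)$, an algorithm with decoding time $p^{\tilde O(k)}$ reaches spectral-norm error $\epsilon$ with $\tilde O(\rho[s+(s+k^2)r/M]/\epsilon^2)$ samples.
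- If $s\ge2k$ and both $s$ and $r/s$ exceed a constant, the first bound is optimal up to logarithms, and so is the second when $k^2\le s$.

For $\rho$ bounded away from one, the warm start can be computed with $\tilde O(r+sk)$ memory and $\tilde O(r+sk^2)$ further samples.

## 1. Introduction

Sparse principal component analysis estimates leading eigenvectors that involve few coordinates. Its statistical limits are well understood when all samples can be stored. Up to logarithms and eigenvalue factors, Frobenius error $\epsilon$ takes $sk/\epsilon^2$ samples (Vu & Lei, 2013; Cai et al., 2013). In the spiked model, spectral-norm error $\epsilon$ takes only $s/\epsilon^2$ samples, which Cai et al. (2015) attain by exhaustive search.

For data streams, Yang & Xu (2015) combined the block power method of Mitliagkas et al. (2013) with row truncation. Their main theorem assumes a warm start and $\lambda_k>(k+1)\lambda_{k+1}$. It uses $O(kp)$ memory and blocks of at least order $k^2(\lambda_1/\lambda_k)^2s\log p/\epsilon^2$ samples. For $k=1$ and sub-Gaussian data, Kumar & Sarkar (2024) attain the minimax rate in $O(p)$ memory without a warm start. They require a sample size above the effective rank and a lower bound on the nonzero entries of the eigenvector. Kumar et al. (2026) treat general covariances offline.

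Memory lower bounds are known for related problems. Shamir (2014) and Dagan & Shamir (2018) consider finding a correlated pair of coordinates, and Garg et al. (2026) consider detecting a sparse spike. The closest precedent for our results is memory-bounded sparse regression. There Steinhardt & Duchi (2015) prove a lower bound of order $sp/(M\epsilon^2)$ and, by sketching, an upper bound of order $sp/(M\epsilon^4)$.

This paper shows that memory $kp$ is unnecessary, and that the relevant quantity is the effective rank $r\le p$ of the trailing spectrum. The table gives one point on each of our tradeoff curves. It assumes a warm start and bounded $\lambda_1/\lambda_k$, and it omits logarithms. Here $\rho_0$ is a universal constant.

| | Norm | Ratio $\rho$ | Memory | Samples |
|---|---|---|---|---|
| Yang & Xu (2015) | spectral | $<1/(k+1)$ | $kp$ | $k^2s/\epsilon^2$ |
| Theorem 1 | Frobenius | $\le1-\Omega(1)$ | $r+sk$ | $\rho sk/\epsilon^2+k$ |
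| Theorem 2 | spectral | $\le\max\{\rho_0,1/(k+1)\}$ | $r(1+k^2/s)+sk$ | $\rho s/\epsilon^2+k$ |

Theorem 3 gives the lower bounds, and Proposition 1 supplies the warm start. For $k=1$, Gaussian data and a constant eigenvalue ratio, these results give the minimax rate up to logarithms from a cold start, once $\tilde O(r+s)$ samples have arrived. The memory is $\tilde O(r+s)$, and no condition on the entries is needed.

Some questions remain open. Our analysis is for Gaussian data, and its dependence on a vanishing eigengap does not match the lower bound. The algorithm of Theorem 2 does not run in polynomial time, and we do not know whether its term $k^2r/M$ is necessary.

**Notation.** For a matrix $X$, $X_j$ is its $j$-th row, and $X_J$ is obtained by setting the rows outside $J$ to zero. We write $\operatorname{orth}(X)$ for an orthonormal basis of its column space. The letters $C$ and $c$ denote large and small universal constants. We ignore the rounding of integer parameters.

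## 2. Problem Setting

The samples $x_1,x_2,\dots$ are independent draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$. The matrix $U\in\mathbb R^{p\times k}$ of the leading $k<p$ eigenvectors has row support $S$, with $|S|\le s\le p$. The other eigenvectors are arbitrary. We are given $k$, $s$ and numbers $\lambda>0$, $\kappa\ge1$, $0<\rho<1$, $1\le r\le p$ such that

$$\lambda\le\lambda_k\le\lambda_1\le\kappa\lambda,\qquad \lambda_{k+1}\le\rho\lambda,\qquad \sum_{i>k}\lambda_i\le r\rho\lambda. \tag{1}$$

The choice $r=p$ is always valid. We put $\gamma=1-\rho$ and, for the upper bounds, rescale so that $\lambda=1$.

For $Q\in\mathbb R^{p\times k}$ with orthonormal columns and $*\in\{2,F\}$, the error is

$$d_*(Q)=\|(I-UU^\top)Q\|_*=\|(I-QQ^\top)U\|_*.$$

A *warm start* is such a matrix $Q_0$ with at most $2s$ nonzero rows and

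$$\max\{d_2(Q_0),\ \rho\,d_F(Q_0)\}\le\sqrt\gamma/8 .$$

If $\rho\le1/(k+1)$, this inequality follows from $d_2(Q_0)\le1/12$. That radius can be smaller than the one allowed by Yang & Xu (2015).

Our algorithms read each sample once, coordinate by coordinate. Their memory is counted in words and includes workspace and random seeds. For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1/2]$, let

$$L=\log\frac{p\log(e/\epsilon)}{\gamma\delta}.$$

## 3. Algorithms

Given the current estimate $Q$, put $y_t=Q^\top x_t$. A block of $B$ samples defines

$$\hat\Theta=\frac1B\sum_ty_ty_t^\top,\qquad \hat Z=\Big(\frac1B\sum_tx_ty_t^\top\Big)\hat\Theta^{-1}.$$

This is a power step written as a regression of $x$ on $y$. Cai et al. (2013) use a related reduction to regression offline. If a set $J$ is known before the block starts, then $\hat Z_J$ can be computed in $O(k|J|+k^2)$ words. The task is therefore to choose $J$ without storing $\hat Z$. Every block below is fresh.

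Algorithm 1 finds rows that are large under a weight matrix $V\in\mathbb R^{k\times k}$. It applies the count sketch (Charikar et al., 2002) to random projections of the rows, as in block heavy hitter methods (Andoni et al., 2008).

**Algorithm 1: Select$(Q,V,N,B)$**

1. Compute $\hat\Theta$ on one block and call it $\hat\Theta_1$. Put $m=M/L$.
2. For $i\le CL$, independently draw $g_i\sim\mathcal N(0,I_k)$ and pairwise independent uniform maps $h_i:[p]\to[m]$ and $\sigma_i:[p]\to\{\pm1\}$.
3. On a second block, let $Y=\frac1B\sum_tx_ty_t^\top\hat\Theta_1^{-1}V$. Maintain only the sums $a_i(b)=\sum_{j:h_i(j)=b}\sigma_i(j)Y_jg_i$.
4. Give row $j$ the score $\operatorname{median}_i|a_i(h_i(j))|$. Return the $\min\{N,p\}$ rows with the highest scores.

**Algorithm 2: Estimation in Frobenius norm**

Let $\epsilon_\tau=(1-\gamma/4)^\tau\sqrt\gamma/2$ and $N=Cs/\gamma^2$. For $\tau=0,1,\dots$:

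1. Put $B=C[\rho s(k+L+kLr/M)/(\gamma^4\epsilon_\tau^2)+\kappa(k+L)]$.
2. Let $J=\text{Select}(Q_\tau,I_k/\sqrt k,N,B)$.
3. On a block of size $B$, compute $Q_{\tau+1}=\operatorname{orth}(\hat Z_J)$. Return it if $\epsilon_{\tau+1}\le\epsilon$.

The spectral norm needs a further idea. Many missed rows may each be too weak to detect and yet point in a common direction of $\mathbb R^k$. Once that direction is known, they can be found with one number per row. We learn the direction from a random fraction, about $k/s$, of the rows, for which we can afford all $k$ columns. The search in step 3 below adapts the support estimator of Cai et al. (2015).

**Algorithm 3: Gram$(Q,J,B)$**

1. Put $q=\min\{1,C_1kL/s\}$, $s'=2qs$ and $m=M/k$, where $C_1$ is a large constant. Draw $R\subseteq J^c$ by keeping each index with probability $q$, using $CL$-wise independent choices.
2. Draw $\Pi\in\{\pm m^{-1/2}\}^{m\times p}$ with $Cs'L$-wise independent uniform entries. Compute $\Pi\hat Z_R$ on one block. Let $\tilde A=(\Pi^\top\Pi\hat Z_R)_R$, whose rows are evaluated on demand.
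3. Among sets $\hat I\subseteq R$ of size at most $s'$, find one minimizing $\max\{\|\tilde A_I\|_2: I\subseteq R\setminus\hat I,\ |I|\le s'\}$.
4. Return $\hat G=\tilde A_{\hat I}^\top\tilde A_{\hat I}/q$.

We alternate the two procedures through matrix multiplicative weights (Arora & Kale, 2007). Dong et al. (2019) use such weights in a similar way to score outliers.

**Algorithm 4: Estimation in spectral norm**

Put $\theta=\min\{1/8,\sqrt k\,\epsilon\}$ and $T=\lceil400\log(2k)\rceil$. If $\theta<1/8$, obtain $Q$ from Algorithm 2 with accuracy $\theta$. Otherwise take $Q=Q_0$. While $\theta>\epsilon$:

1. Let $J_0$ be the row support of $Q$, and put $B=C[\rho L(s+(s+k^2L)r/M)/\theta^2+\kappa(k+L)]$.
2. For $t=1,\dots,T$, let $V_t\succeq0$ satisfy $V_t^2\propto\exp\big(\sum_{u<t}\hat G_u/(10\theta^2)\big)$ and $\|V_t\|_F=1$. Set
$$J_t=J_{t-1}\cup\text{Select}(Q,V_t,2s,B),\qquad \hat G_t=\text{Gram}(Q,J_t,B).$$
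3. On a block of size $TB$, replace $Q$ by $\operatorname{orth}(\hat Z_{J_T})$. Halve $\theta$.

## 4. Performance Guarantees

**Theorem 1.** *Assume the setting of Section 2, a warm start, and $M\ge Cs(k+L)/\gamma^2$. Algorithm 2 uses $O(M)$ words and*

$$n\le C\,\frac{\rho s}{\gamma^5\epsilon^2}\Big(k+L+\frac{kLr}{M}\Big)+C\,\frac{\kappa(k+L)}{\gamma}\log\frac e\epsilon$$

*samples. Its output $Q$ has $O(s/\gamma^2)$ nonzero rows, and $d_F(Q)\le\epsilon$ with probability at least $1-\delta$. It takes $O(pL+sk/\gamma^2)$ operations per sample and polynomial time between blocks.*

**Theorem 2.** *There is a universal $\rho_0>0$ with the following property. Assume the setting of Section 2, a warm start, $\rho\le\max\{\rho_0,1/(k+1)\}$ and $M\ge CskL^2$. Run Algorithm 4 if $\rho\le\rho_0$, and Algorithm 2 otherwise. This uses $O(M)$ words and*

$$n\le C\,\frac{\rho L\log(2k)}{\epsilon^2}\Big(s+\frac{(s+k^2L)\,r}{M}\Big)+C\kappa(k+L)\Big(\log\frac e\epsilon+\log^2(2k)\Big)$$

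*samples. The output $Q$ has $O(s\log^2(2k))$ nonzero rows, and $d_2(Q)\le\epsilon$ with probability at least $1-\delta$. The running time is polynomial apart from the searches in Algorithm 3, each over $p^{O(kL)}$ sets.*

For the lower bound, an algorithm may use arbitrary computation and free randomness. It carries at most $M\ge1$ bits from one sample to the next, and computes its output from the final state.

**Theorem 3.** *Let $*\in\{2,F\}$, and put $k_2=1$ and $k_F=k$. Suppose that $\kappa\ge3$, $s\ge\max\{2k,C\}$, $r$ is an integer with $64s\le r\le p-k$, and*

$$\epsilon^2\le c\min\Big\{\gamma,\ \frac{\rho s}{\gamma^2k_*\log^2r}\Big\}.$$

*Suppose that a one-pass algorithm attains $d_*(Q)\le\epsilon$ with probability at least $2/3$ from $n$ samples, for every $\Sigma$ in the setting of Section 2 and every warm start. Then*

$$n\ge c\,\frac{\rho sk_*}{\gamma^2\epsilon^2}\Big(1+\frac rM\Big).$$

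Words of logarithmically many bits suffice for our algorithms (Remark 1). We therefore obtain the following.

**Corollary 1.** *Assume the hypotheses of Theorem 3, that $\gamma$ is bounded below, and that $M$ exceeds $sk$ by a sufficient polylogarithmic factor. Up to logarithmic factors and an additive $\tilde O(\kappa k)$, the optimal sample size from a warm start is $\rho sk(1+r/M)/\epsilon^2$ in Frobenius norm. If also $\rho\le\max\{\rho_0,1/(k+1)\}$ and $k^2\le s(1+M/r)$, it is $\rho s(1+r/M)/\epsilon^2$ in spectral norm.*

## 5. The Initial Solution

A warm start can also be found without storing a $p$-dimensional vector, at a cost independent of $\epsilon$.

**Proposition 1.** *In the setting of Section 2, let $\Lambda=(\kappa/\gamma)\log(2p)$. A one-pass polynomial-time algorithm finds a warm start with probability at least $9/10$, using $\Lambda^C(r+sk)$ words and $\Lambda^C(r+sk^2)$ samples.*

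## 6. Preliminaries

Call an event *likely* if, given the past, it has probability at least $1-e^{-aL}$. The constant $a$ can be made as large as needed by increasing the other constants. The algorithms make $O(e^L)$ subroutine calls, and $p\le e^L$. Hence all the likely events used for Theorems 1 and 2 hold together with probability at least $1-\delta$.

**Theorem A-1.** *(Halko et al., 2011, Section 10; Vershynin, 2018, Chapter 4) Let $\Xi$ be a standard Gaussian matrix, let $A,D$ be fixed, and let $u\ge1$. Each of the following holds with probability at least $1-e^{-u}$:*

$$\|A\Xi D\|_F\le\|A\|_F\|D\|_F+\sqrt{2u}\,\|A\|_2\|D\|_2,$$

$$\|A\Xi D\|_2\le\|A\|_F\|D\|_2+\|A\|_2\|D\|_F+\sqrt{2u}\,\|A\|_2\|D\|_2 .$$

*With the same probability, the empirical covariance of $B\ge k+u$ standard Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{(k+u)/B}$ of $I_k$ in spectral norm.*

**Lemma A-1.** *(a) Let $D_j\succeq0$ be fixed matrices of size at most $k$ with $\|D_j\|_2\le b$. Let $R$ contain each index with probability $q$, $CL$-wise independently. It is likely that*

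$$\Big\|\sum_{j\in R}D_j-q\sum_jD_j\Big\|_2\le C\sqrt{qbL\,\Big\|\sum_jD_j\Big\|_2}+CbL .$$

*(b) Let $O$ have $d$ orthonormal columns, and let $m\ge C(d+u)$. Let $\Pi$ have $m$ rows and $C(d+u)$-wise independent uniform entries $\pm m^{-1/2}$. With probability at least $1-e^{-u}$, $\|O^\top\Pi^\top\Pi O-I\|_2\le C\sqrt{(d+u)/m}$.*

*Proof.* (a) Under full independence, integrating the matrix Bernstein inequality (Tropp, 2012) bounds the $L^\ell$ norm of the left side by $C(\sqrt{qb\ell\|\sum_jD_j\|_2}+b\ell)$, for $\ell\ge\log(2k)$. For even $\ell$, the expected trace of the $\ell$-th power of the centered sum is unchanged under $\ell$-wise independence. Apply Markov's inequality to this trace with $\ell$ of order $L$.

(b) For a unit vector $v$ and even $\ell\le m$, Bernstein's inequality bounds the $L^\ell$ norm of $\|\Pi v\|^2-1$ by $C\sqrt{\ell/m}$. This moment is unchanged under $2\ell$-wise independence. Take $\ell$ of order $d+u$, and apply Markov's inequality on a $1/4$-net of size $9^d$. □

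**Lemma A-2.** *(Arora & Kale, 2007) Let $0\preceq H_t\preceq I_k$, and let $V_t^2\propto\exp(\sum_{u<t}H_u)$ have trace one. Then $\|\sum_tH_t\|_2\le\log k+2\sum_t\operatorname{tr}(H_tV_t^2)$.*

*Proof.* By the Golden–Thompson inequality and $e^{H_t}\preceq I+2H_t$, step $t$ multiplies $\operatorname{tr}\exp(\sum_uH_u)$ by at most $1+2\operatorname{tr}(H_tV_t^2)$. The initial trace is $k$. □

**Theorem A-2.** *(Theorem 2.4, Hardt & Price, 2014) Let $A\succeq0$ have leading $k$ eigenvectors $U'$ and eigengap $g=\lambda_k(A)-\lambda_{k+1}(A)$. Let $X_i=\operatorname{orth}(AX_{i-1}+E_i)$, and let $\phi$ be the largest principal angle between $X_0$ and $U'$. Suppose that $5\|U'^\top E_i\|_2\le g\cos\phi$ and $5\|E_i\|_2\le g\epsilon'$ for all $i$, where $\epsilon'<1/2$. After $O(\lambda_k(A)g^{-1}\log(2+\tan\phi/\epsilon'))$ steps, the largest principal angle has tangent at most $\epsilon'$.*

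## 7. Proofs in Section 4

For an estimate $Q$, define

$$\Theta=Q^\top\Sigma Q,\qquad Z=\Sigma Q\Theta^{-1},\qquad W=U(Q^\top U)^{-1},\qquad P=Z-W .$$

The matrix $W$ spans the target subspace and has row support $S$. The residual $w=x-Zy$ is uncorrelated with $y=Q^\top x$, and hence independent of it. Let $\Gamma$ be its covariance.

### 7.1. Proof of Theorem 1

**Lemma A-3.** *Suppose that $d_2(Q)\le\sqrt\gamma/2$, and let $*\in\{2,F\}$. Then:*

*(a) $\frac34I\preceq\Theta\preceq\kappa I$, $\|\Gamma\|_2\le2\rho$ and $\operatorname{tr}\Gamma\le2\rho r$.*

*(b) $\|P\|_*\le\min\{1-\gamma/2,\,2\rho\}\,d_*(Q)$ and $\|W-Q\|_2\le2d_2(Q)$.*

*(c) If $\|X-W\|_2<1$, then $X$ has rank $k$ and $d_*(\operatorname{orth}X)\le\|X-W\|_*$.*

*Proof.* Let $\chi$ be the smallest singular value of $Q^\top U$, so that $\chi^2=1-d_2(Q)^2\ge1-\gamma/4$. Then $\Theta\succeq Q^\top UU^\top Q\succeq\chi^2I$.

The matrix $\Omega=I-WQ^\top$ is idempotent, and $\Omega U=0$. A nontrivial idempotent has the same norm as its complement, so $\|\Omega\|_2=\|W\|_2=1/\chi$. Put $\Sigma_\perp=\Sigma(I-UU^\top)$. Since $\Omega x=w+Py$, we have $\Gamma\preceq\Omega\Sigma\Omega^\top=\Omega\Sigma_\perp\Omega^\top$. Together with (1), this proves (a).

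Since $Q^\top Z=I$, we have $P=\Omega Z=\Omega\Sigma_\perp Q\Theta^{-1}$. Therefore

$$\|P\|_*\le\frac{\rho}{\chi^3}\,d_*(Q)\le\frac{1-\gamma}{1-3\gamma/8}\,d_*(Q).$$

Also, $(W-Q)^\top(W-Q)=W^\top W-I$ has norm $d_2(Q)^2/\chi^2$. This proves (b).

All singular values of $W$ are at least one, so $X$ has rank $k$. For $Q'=\operatorname{orth}X$, we have $(I-Q'Q'^\top)U=(I-Q'Q'^\top)(W-X)Q^\top U$. This proves (c). □

Write $\hat Z=Z+E$. Given the vectors $y_t$, the matrix $E$ is distributed as $\Gamma^{1/2}\Xi(B\hat\Theta)^{-1/2}$. If $B\ge C(k+L)$, it is likely that $\hat\Theta\succeq I/2$. On that event, for a fixed set $J$, Theorem A-1 gives with probability at least $1-2e^{-u}$

$$\|E_J\|_F^2\le\frac{C\rho(k|J|+u)}B,\qquad \|E_J\|_2^2\le\frac CB\Big(\sum_{j\in J}\Gamma_{jj}+\rho(k+u)\Big). \tag{A-1}$$

Since $W=W_J+Z_{S\setminus J}-P_{S\setminus J}$, we also have

$$\hat Z_J-W=P_{J\cup S}+E_J-Z_{S\setminus J}. \tag{A-2}$$

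It remains to control the last term.

**Lemma A-4.** *Suppose that $d_2(Q)\le\sqrt\gamma/2$, $\|V\|_F=1$, $N\ge2s$, $M\ge5NL$ and $B\ge C\kappa(k+L)$. Let $J$ be the output of Algorithm 1. It is likely that there is $F$ with $\|F\|_2\le C\sqrt{\kappa(k+L)/B}$ such that $V'=(I+F)V$ satisfies, for all $j\notin J$,*

$$\|Z_jV'\|^2\le C\,\frac{\|PV'\|_F^2}{N}+\frac{C\rho}{B}\Big(1+\|V\|_2^2L+\frac{rL}M\Big).$$

*Proof.* Let $\hat\Theta_2$ be the value of $\hat\Theta$ on the second block, and put $F=\hat\Theta_2\hat\Theta_1^{-1}-I$. Both matrices $\Theta^{-1/2}\hat\Theta_i\Theta^{-1/2}$ are likely within $C\sqrt{(k+L)/B}$ of $I$. This gives the bound on $F$, and also $\|\hat\Theta_2^{1/2}\hat\Theta_1^{-1}\|_2\le C$.

We have $Y=ZV'+E'$. Given the vectors $y_t$, the matrix $E'$ is distributed as $B^{-1/2}\Gamma^{1/2}\Xi\,\hat\Theta_2^{1/2}\hat\Theta_1^{-1}V$. By Theorem A-1, it is likely that

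$$\max_j\|E'_j\|^2\le\frac{C\rho(1+\|V\|_2^2L)}B,\qquad \|E'\|_F^2\le\frac{C\rho(r+\|V\|_2^2L)}B. \tag{A-3}$$

Condition on $Y$, and put

$$\nu=\|Y_{S^c}\|_F/\sqrt m\le(\|PV'\|_F+\|E'\|_F)/\sqrt m .$$

Fix a row $j$ and a repetition $i$. Each of the following events has probability at least $0.9$.

- No other row of $S$ shares the bucket of $j$. This uses $m\ge10s$.
- The rows outside $S\cup\{j\}$ contribute at most $C\nu$ in absolute value. Their contribution has second moment at most $\nu^2$.
- The Gaussian projection satisfies $c\|Y_j\|\le|Y_jg_i|\le C\|Y_j\|$.

By Hoeffding's inequality, it is likely that the score of every row $j$ lies between $c\|Y_j\|-C\nu$ and $C\|Y_j\|+C\nu$.

If $J\ne[p]$, then $J$ contains at least $N/2$ rows outside $S$. One of them, say $j'$, satisfies $\|Z_{j'}V'\|^2=\|P_{j'}V'\|^2\le2\|PV'\|_F^2/N$. Every $j\notin J$ scores no higher than $j'$, so $\|Y_j\|\le C(\|Y_{j'}\|+\nu)$. The claim follows from (A-3) and $m\ge N$. □

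*Proof of Theorem 1.* We show by induction that $d_2(Q_\tau)\le\epsilon_\tau$, and that the matrix $P$ of $Q_\tau$ satisfies $\|P\|_F\le(1-\gamma/2)\epsilon_\tau$. For $\tau=0$, the warm start and Lemma A-3(b) give $\|P\|_F\le\sqrt\gamma/4=\epsilon_0/2$.

For the inductive step, apply Lemma A-4 with $V=I/\sqrt k$ and $\|F\|_2\le1/2$. Summing over $S\setminus J$ gives

$$\|Z_{S\setminus J}\|_F^2\le C\frac sN\epsilon_\tau^2+\frac{C\rho s}{B}\Big(k+L+\frac{kLr}M\Big)\le\Big(\frac{\gamma\epsilon_\tau}{10}\Big)^2 .$$

By (A-1), also $\|E_J\|_F\le\gamma\epsilon_\tau/10$. Then (A-2) and Lemma A-3(c) give

$$d_F(Q_{\tau+1})\le(1-\gamma/2+\gamma/5)\epsilon_\tau\le\epsilon_{\tau+1}.$$

Lemma A-3(b) completes the induction.

There are $O(\gamma^{-1}\log(e/\epsilon))$ iterations, and $\sum_\tau\epsilon_\tau^{-2}\le C/(\gamma\epsilon^2)$ over them. This gives the sample bound. The algorithm stores $O(Lm+Nk+k^2+kL)=O(M)$ words. Each sample needs $O(Nk)$ operations for the regression and $O(pL)$ for the sketches. □

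### 7.2. Proof of Theorem 2

Fix $\beta=1/200$.

**Lemma A-5.** *Suppose that $\rho\le\rho_0$, $d_2(Q)\le\theta\le1/8$, $M\ge CskL^2$, and $B$ is as in Algorithm 4. Let $J$ contain the row support of $Q$, and suppose that $\|Z_j\|^2\le k\theta^2/s$ for all $j\notin J$. Put $G=Z_{S\setminus J}^\top Z_{S\setminus J}$. Then $\|G\|_2\le9\theta^2$, and it is likely that Algorithm 3 returns $\hat G$ with $\|\hat G-G\|_2\le\beta\theta^2$.*

*Proof.* Since $Q_{J^c}=0$, Lemma A-3(b) gives

$$\|Z_{J^c}\|_2\le\|W-Q\|_2+\|P\|_2\le3\theta,\qquad \|Z_{S^c}\|_2\le\|P\|_2\le2\rho\theta. \tag{A-4}$$

Let $A=Z_{R\cap S}$, and let $\alpha>0$ be a small constant. Apply Lemma A-1(a) to four families: the matrices $Z_j^\top Z_j$ for $j\in S\setminus J$, the same matrices for $j\notin S\cup J$, the scalars $1$ for $j\in S\setminus J$, and the scalars $\Gamma_{jj}$ for $j\notin J$. If $C_1$ is large in terms of $\alpha$, it is likely that

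$$\|A^\top A-qG\|_2\le\alpha q\theta^2,\qquad \|Z_{R\setminus S}\|_2^2\le(4\rho^2+\alpha)q\theta^2,$$

$$|R\cap S|\le s',\qquad \sum_{j\in R}\Gamma_{jj}\le C\rho(qr+L).$$

When $q=1$, these bounds hold deterministically. In particular $\|A\|_2\le4\sqrt q\,\theta$. Note also that $k\le s'\le\min\{2s,2C_1kL\}$.

In what follows, $I$ ranges over subsets of $R$ of size at most $s'$. Taking $u=Cs'L$ pays for a union bound over these sets. By (A-1), it is likely that

$$\max_I\|E_I\|_2^2\le\frac{C\rho s'L}B,\qquad \|\hat Z_R\|_2^2\le Cq\theta^2+\frac{C\rho(qr+k+L)}B .$$

For each $I$, apply Lemma A-1(b) to the span of the columns of $\hat Z_R$ and the coordinate vectors indexed by $I$. This space is independent of $\Pi$ and has dimension at most $2s'$. Hence it is likely that

$$\max_I\|(\tilde A-\hat Z_R)_I\|_2^2\le C\,\frac{s'Lk}M\,\|\hat Z_R\|_2^2 .$$

Let $\xi=\max_I\|(\tilde A-A)_I\|_2$. Since $\hat Z_R=A+Z_{R\setminus S}+E_R$ and $s'=2qs$, these estimates give

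$$\frac{\xi^2}{q\theta^2}\le C\Big(\rho^2+\alpha+\frac{skL}M+\frac{\rho sL}{B\theta^2}+\frac{C_1\rho k^2L^2r}{MB\theta^2}\Big).$$

First choose $\rho_0$ and $\alpha$ small, then $C_1$, and then the constants in $M$ and $B$. This makes the right side smaller than any prescribed constant.

The set $R\cap S$ is feasible in step 3 and has objective value at most $\xi$. Thus $\|\tilde A_{(R\cap S)\setminus\hat I}\|_2\le\xi$, which implies $\|A_{(R\cap S)\setminus\hat I}\|_2\le2\xi$. It follows that $\|\tilde A_{\hat I}-A\|_2\le3\xi$. Therefore

$$\|\hat G-G\|_2\le\alpha\theta^2+\frac{24\,\xi\sqrt q\,\theta+9\xi^2}{q}\le\beta\theta^2 .\qquad\square$$

*Proof of Theorem 2.* Take $\rho_0\le1/16$. If $\rho>\rho_0$, then $k<1/\rho_0$ and $\gamma\ge1/2$, so Theorem 1 gives the claim. Suppose now that $\rho\le\rho_0$. By Theorem 1 or the warm start, the loop of Algorithm 4 begins with $d_2(Q)\le\theta$. We show that each pass through the loop halves this bound.

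Let $G_t=Z_{S\setminus J_t}^\top Z_{S\setminus J_t}$. In round $t$, Lemma A-4 supplies $V_t'=(I+F_t)V_t$ with $\|F_t\|_2\le\sqrt\beta/6$. We have $\|PV_t'\|_F\le\|P\|_2\|V_t'\|_F\le3\rho\theta$. For small $\rho_0$ and our choice of $B$, the lemma gives

$$\|Z_jV_t'\|^2\le\frac{\beta\theta^2}{4s}\qquad\text{for all }j\notin J_t. \tag{A-5}$$

Since $V_1=I/\sqrt k$, the first round ensures that $\|Z_j\|^2\le k\theta^2/s$ outside $J_1$. Lemma A-5 therefore applies in every round. In particular $0\preceq\hat G_t\preceq10\theta^2I$.

By (A-4) and (A-5),

$$\sqrt{\operatorname{tr}(G_tV_t^2)}=\|Z_{S\setminus J_t}V_t\|_F\le\|Z_{S\setminus J_t}V_t'\|_F+3\theta\|F_t\|_2\le\sqrt\beta\,\theta .$$

Hence $\operatorname{tr}(\hat G_tV_t^2)\le2\beta\theta^2$. The sets $J_t$ increase, so $G_T\preceq G_t$ for all $t$. Lemma A-2 with $H_t=\hat G_t/(10\theta^2)$ now yields

$$T\|G_T\|_2\le\Big\|\sum_t\hat G_t\Big\|_2+T\beta\theta^2\le10\theta^2\log k+5T\beta\theta^2\le\frac{T\theta^2}{20}.$$

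Thus $\|Z_{S\setminus J_T}\|_2\le\theta/4$.

The loop starts with $\theta\le\sqrt k\,\epsilon$, so it makes $O(\log(2k))$ passes. Each pass adds at most $2sT$ rows. Hence $|J_T|=O(s\log^2(2k))=O(sLT)$, and (A-1) with block size $TB$ gives $\|E_{J_T}\|_2\le\theta/8$. Also $\|P\|_2\le\theta/8$. By (A-2) and Lemma A-3(c), the new estimate has $d_2(Q)\le\theta/2$.

Each pass uses $4TB$ samples, and the values $\theta^{-2}$ sum to $O(\epsilon^{-2})$. The initial call to Algorithm 2, if made, has accuracy $\sqrt k\,\epsilon$ and also obeys the stated bound. The sketches take $O(M)$ words. The estimate, the seeds and the search take $O(skL^2)$ words. □

**Remark 1 (words and bits).** Let $\Psi=np\kappa/(\gamma\epsilon\delta)$. In the model of Theorem 3, round every data-dependent stored number to a multiple of $\zeta$. When they are used, re-orthonormalize stored bases and project stored Gram estimates onto the positive semidefinite cone. A running sum then changes by at most $n\zeta$. The stored numbers and the inverses $\hat\Theta^{-1}$ are likely bounded by $\Psi^C$. So the scores, $\hat Z$, $\tilde A$ and $d_*(Q)$ change by at most $\zeta\Psi^C$ in each step. The proofs above tolerate such errors when $\zeta$ is a sufficiently large negative power of $\Psi$. Thus $O(\log\Psi)$ bits per word suffice.

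### 7.3. Proof of Theorem 3

We reduce the problem to distributed sparse mean estimation and use a strong data processing argument in the manner of Braverman et al. (2016). Cutting the stream into blocks follows Dagan & Shamir (2018).

**The hard family.** By scaling, take $\lambda=1/\rho$, and put $\omega=\sqrt\lambda/(\lambda-1)=\sqrt\rho/\gamma$. For $H\in\mathbb R^{r\times k}$, let

$$x=(\sqrt\lambda\,y,\ Hy+z,\ 0),\qquad y\sim\mathcal N(0,I_k),\quad z\sim\mathcal N(0,I_r),$$

with $y$ and $z$ independent. We use two choices of a set $\mathcal K$ of entries and a number $s_0$:

- (i) $\mathcal K=[\lfloor s/2\rfloor]\times[k_*]$ and $s_0=|\mathcal K|/64$;
- (ii) $\mathcal K=[r]\times[k_*]$ and $s_0=s$.

In both cases $|\mathcal K|\ge64s_0$. Put $\mu=24\epsilon/(\omega\sqrt{s_0})$. Each entry $H_i$ with $i\in\mathcal K$ independently equals $\mu$ with probability $\pi=s_0/(4|\mathcal K|)$. All other entries are zero. With probability at least $0.99$, the number of nonzero entries lies in $[s_0/8,s_0/2]$. Call such an $H$ typical. It has at most $s/2$ nonzero rows and satisfies $\omega\|H\|_F\le24\epsilon$.

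In the singular bases of $H$, the covariance is a direct sum of an identity matrix, a zero matrix and $k$ blocks

$$\begin{pmatrix}\lambda&\sqrt\lambda\,h\\ \sqrt\lambda\,h&1+h^2\end{pmatrix},$$

one for each singular value $h$. Each block has determinant $\lambda$. For typical $H$, its larger eigenvalue lies in $[\lambda,3\lambda]$, so its smaller eigenvalue is at most one. Thus (1) holds, and $U$ has at most $k+s/2\le s$ nonzero rows.

The leading eigenvector of a block makes an angle $\phi$ with the first axis, where $\tan2\phi=2\sqrt\lambda\,h/(\lambda-1-h^2)$. Since $h^2/(\lambda-1)\le(\omega h)^2$, we get $\phi=\omega h(1+O(\omega^2h^2))$. Because $\epsilon^2\le c\gamma$, this has two consequences. The first $k$ coordinate vectors form a warm start. The $r\times k$ off-diagonal block of $UU^\top$ is within $\epsilon$ of $\omega H$ in Frobenius norm.

**From estimation to testing.** Give the algorithm that warm start. Let $\mathcal C\subseteq\mathcal K$ be the set of entries at which the corresponding block of $QQ^\top$ is at least $\omega\mu/2$. Replace $\mathcal C$ by the empty set if $|\mathcal C|>s_0$.

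If $H$ is typical and $d_*(Q)\le\epsilon$, the first $k_*$ columns of this block are within $3\epsilon$ of those of $\omega H$ in Frobenius norm. At most $(3\epsilon)^2/(\omega\mu/2)^2=s_0/16$ entries are then misclassified. So with probability at least $1/2$, the set $\mathcal C$ contains at least $s_0/16$ nonzero entries. Averaging over $i\in\mathcal K$,

$$\operatorname{avg}_i\mathbb P(i\in\mathcal C\mid H_i=\mu)\ge\frac18,\qquad \operatorname{avg}_i\mathbb P(i\in\mathcal C\mid H_i=0)\le\frac{2s_0}{|\mathcal K|}\le\frac1{32}. \tag{A-6}$$

Changing one entry of $H$ from $0$ to $\mu$ changes the law of the stream by Kullback–Leibler divergence $n\mu^2/2$. By Pinsker's inequality, (A-6) forces $n\ge c/\mu^2$. With choice (i), this reads $n\ge c\rho sk_*/(\gamma^2\epsilon^2)$.

It remains to prove that $n\ge c\,rk_*/(\mu^2M)$ for choice (ii) when $M\le r$.

**Reduction to Gaussian means.** Let $\ell=\log(rk_*/\mu^2)$. We may assume $n\le e^\ell$. Cut the stream into $n'=\lceil n/b\rceil$ blocks of length at most $b=k_*+\lceil\ell\rceil$. Let the rows of $Y_t$ be the first $k_*$ coordinates of the vectors $y$ in block $t$. With probability at least $0.99$, all $t$ satisfy $\|Y_t\|_2^2\le C_2b$, for a constant $C_2$. Condition on such vectors $y$, which are independent of $H$, and on the randomness of the algorithm.

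Put $\alpha=\mu\sqrt{C_2b}$. By the assumption on $\epsilon$, the number $v=1/(\mu^2k_*)$ exceeds a large multiple of $\log^2r$. Also $\ell\le3\log r+\log v$. Hence $\alpha^2\ell\le C\ell^2/v$ is smaller than any prescribed constant.

In block $t$, the observations of coordinate $k+j$ have law $\mathcal N(Y_t\eta_j,I)$, where $\eta_j\in\mathbb R^{k_*}$ holds the first $k_*$ entries of row $j$ of $H$. They can be generated from $g\sim\mathcal N(\sqrt{C_2b}\,\eta_j,I)$ as

$$\frac{Y_t\,g}{\sqrt{C_2b}}+\Big(I-\frac{Y_tY_t^\top}{C_2b}\Big)^{1/2}z',$$

with an independent standard Gaussian vector $z'$. So the memory state $m_t$ after block $t$ is a randomized function of $m_{t-1}$ and of variables

$$g_{t,i}\sim\mathcal N(\alpha\mathbf 1\{H_i\ne0\},1),\qquad i\in\mathcal K,$$

which are independent given $H$.

**The information bound.** Let $\bar g$ denote $g$ clipped to $[-1/\alpha,1/\alpha]$. Let $f(g)=e^{\alpha\bar g}/\mathbb Ee^{\alpha\bar g}$, where the expectation is under $\mathcal N(0,1)$. Then $e^{-2}\le f\le e^2$, and $f$ is $C\alpha$-Lipschitz. The laws $f\cdot\mathcal N(0,1)$ and $\mathcal N(\alpha,1)$ are proportional on the clipping interval. Their total variation distance is therefore at most $Ce^{-c/\alpha^2}\le0.01/n$.

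Fix $i$ and all other entries of $H$. Let $\mathbb P_0$ be the law of $(m_1,\dots,m_{n'})$ when $H_i=0$. Let $\mathbb P_1$ be its law when each $g_{t,i}$ is instead drawn from $f\cdot\mathcal N(0,1)$. Then $\mathbb P_1$ is within $0.01$ in total variation of the law under $H_i=\mu$.

Given $m_{<t}$, the likelihood ratio of $m_t$ is $R_t=\mathbb E_0[f(g_{t,i})\mid m_{\le t}]\ge e^{-2}$. Gaussian concentration and the Donsker–Varadhan inequality give

$$(R_t-1)^2\le C\alpha^2\,\mathrm{KL}\big(\text{law of }g_{t,i}\text{ given }m_{\le t}\ \big\|\ \mathcal N(0,1)\big).$$

By the chain rule, with mutual information computed under $H_i=0$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_t\mathbb E_0[R_t-1-\log R_t]\le C\sum_t\mathbb E_0(R_t-1)^2\le C\alpha^2\sum_tI_0(g_{t,i};m_t\mid m_{<t}).$$

Average over the other entries of $H$. Since $\mathbb P(H_i=0)\ge1/2$, the result is at most $2C\alpha^2\sum_tI(g_{t,i};m_t\mid m_{<t},H)$.

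Given $(m_{<t},H)$, the variables $g_{t,i}$ are independent across $i$. Hence $\sum_iI(g_{t,i};m_t\mid m_{<t},H)\le M\log2$. Pinsker's inequality and (A-6) now give

$$\frac3{32}\le0.02+C\sqrt{\frac{\alpha^2n'M}{rk_*}} .$$

So $\alpha^2n'M\ge c\,rk_*$. Since $M\le r$ and $\alpha$ is small, this forces $n'\ge2$, and hence $n'b\le2n$. We conclude that $\mu^2nM\ge c\,rk_*$. □

## 8. Proofs in Section 5

*Proof of Proposition 1.* We first locate the large rows of $U$ by applying a polynomial filter to random sign vectors. We then run the block power method on those rows. For the first part, divide $\Sigma$ by $\kappa$, so that $\|\Sigma\|_2\le1$ and $\operatorname{tr}\Sigma\le\bar r:=r+k$.

**Multiplication by $\Sigma$.** Let $\hat\Sigma$ be the empirical covariance of $m\ge\bar r+1$ fresh samples. Let $\Pi$ be a fresh count sketch matrix with $m$ rows, pairwise independent buckets and 4-wise independent signs. Define $\mathcal Az=\Pi^\top\Pi\hat\Sigma z$. For a unit vector $u$ and a fixed vector $v$, direct computation gives

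$$\operatorname{Var}(u^\top\Pi^\top\Pi v)\le\frac{2\|v\|^2}m,\qquad \operatorname{Var}(u^\top\hat\Sigma z)\le\frac{2z^\top\Sigma z}m,\qquad \mathbb E\|\hat\Sigma z\|^2\le2z^\top\Sigma z .$$

Thus $\mathcal Az$ has mean $\Sigma z$ and covariance at most $(6/m)(z^\top\Sigma z)I$. It is stored as the $m$ numbers $\Pi\hat\Sigma z$ and the seed of $\Pi$. Computing it requires only access to the coordinates of $z$.

**The filter.** Put $\eta=c\gamma^{3/2}/\kappa$ and $b=c\eta^2/s$. Choose $K=O(\log(p\kappa/\gamma))$ with $4^{-K}\le b$ and $K4^{-K}\bar r\le1$. By Hoeffding's inequality, a Bernstein polynomial $\varphi$ of a step function, of degree $\ell=O((\kappa/\gamma)^2\log(4K))$, satisfies

$$0\le\varphi\le1\text{ on }[-1,1],\qquad \varphi\le\tfrac12\text{ on }[0,\rho/\kappa],\qquad \varphi\ge1-\tfrac1{4K}\text{ on }[1/\kappa,1].$$

Its Chebyshev coefficients have absolute value at most 2. We apply it through the recurrence $w_0=z$, $w_1=\mathcal Aw_0$, $w_{i+1}=2\mathcal Aw_i-w_{i-1}$, with a fresh $\mathcal A$ each time.

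The errors $(\mathcal A-\Sigma)w_i$ are martingale differences. They propagate through Chebyshev polynomials of the second kind, and so are multiplied by matrices of norm at most $2\ell$. If $m\ge48\ell^3\bar r$, induction gives $\mathbb Ew_i^\top\Sigma w_i\le2z^\top\Sigma z$. The computed vector is therefore $\varphi(\Sigma)z+\zeta$, where

$$\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^\top\preceq\sigma(z^\top\Sigma z)I,\qquad \sigma=C\ell^5/m .$$

Take $m=\Lambda^C(r+sk)$, so that $\sigma\le c\min\{1/(K\bar r),\,b/k\}$.

**Finding the rows.** Start from a vector $z_0$ of 4-wise independent signs, and apply the filter $K$ times to obtain $z_1,\dots,z_K$. Each vector is a known linear combination of $z_0$ and stored outputs of $\mathcal A$, so $O(K\ell m)$ words suffice.

Let $v_i=\mathbb Ez_i^\top\Sigma z_i$. Since $\varphi(\Sigma)^{2i}\preceq UU^\top+4^{-i}I$,

$$v_i\le k+4^{-i}\bar r+\sigma\sum_{h<i}v_h\big(k+4^{-(i-1-h)}\bar r\big).$$

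As $\sigma\le1/(8K\bar r)$, induction gives $v_i\le2(k+4^{-i}\bar r)$. Hence $\Delta=z_K-\varphi(\Sigma)^Kz_0$ satisfies

$$\mathbb E\Delta\Delta^\top\preceq\sigma\sum_{h<K}v_h\big(UU^\top+4^{-(K-1-h)}I\big)\preceq c\,UU^\top+bI .$$

Coordinate $j$ of $\varphi(\Sigma)^Kz_0$ has variance between $\|U_j\|^2/2$ and $\|U_j\|^2+b$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund and Chebyshev inequalities give constants $C_3,C_4$ with the following property. The event $|z_{K,j}|>C_3\sqrt b$ has probability at most $1/32$ if $j\notin S$, and at least $1/8$ if $\|U_j\|\ge C_4\sqrt b$.

Make $C\log(2p)$ independent runs. Let $J$ consist of the indices for which this event occurs in at least $1/16$ of the runs. With probability at least $0.99$, we have $J\subseteq S$ and $\|U_{J^c}\|_F\le C_4\sqrt{sb}\le\eta$.

**The power method on $J$.** Return to the scale $\lambda=1$. Let $D$ be the coordinate projector onto $J$, and let $\Sigma'=D\Sigma D$. By interlacing, $\lambda_{k+1}(\Sigma')\le\rho$. Moreover,

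$$\|\Sigma'U-\Sigma U\|_F\le\|D\Sigma(D-I)U\|_F+\|(D-I)\Sigma U\|_F\le2\kappa\eta .$$

It follows that $\lambda_k(\Sigma')\ge1-\gamma/2$. By the $\sin\Theta$ theorem (Davis & Kahan, 1970), the leading $k$ eigenvectors $U'$ of $\Sigma'$ satisfy $d_F(U')\le2\kappa\eta/\gamma\le\sqrt\gamma/16$.

Run the block power method on the coordinates in $J$ from a Gaussian start, using $O(sk)$ words. With probability at least $0.99$, the start has $\cos\phi\ge c/\sqrt{sk}$, by the least singular value bound of Edelman (1988). For a block of size $B\ge C(s+u)$, Theorem A-1 bounds the sampling error $E_i$, with probability at least $1-2e^{-u}$, by

$$\|E_i\|_2\le C\kappa\sqrt{(s+u)/B},\qquad \|U'^\top E_i\|_2\le C\kappa\sqrt{(k+u)/B}.$$

The second bound holds because $U'^\top E_i$ involves a subspace of dimension at most $2k$.

Take $u=C\Lambda$ and $B=\Lambda^Csk^2$, and apply Theorem A-2 with $\epsilon'=\sqrt\gamma/(16\sqrt k)$. After $\Lambda^C$ blocks, the iterate $Q_0$ is within Frobenius distance $\sqrt\gamma/16$ of the span of $U'$. So $d_F(Q_0)\le\sqrt\gamma/8$, and $Q_0$ has at most $s$ nonzero rows. The total failure probability is below $1/10$. □
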